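# Approximate Katz Propagation: What Sorted Adjacency Lists Buy

Claude

*Autonomous unpublished manuscript*

## Abstract

The Approximate Graph Propagation (AGP) algorithm of Wang et al. sorts every adjacency list by degree. For the Katz index it never uses this order, and it needs up to $\tilde O(\sqrt n/\delta)$ time to estimate the scores above $\delta$. We ask whether the order helps.

We show that it does. With degree-sorted lists, the worst-case complexity of single-source Katz estimation is
$$\min\{\,n^{1/3}/\delta^{2},\ \sqrt n/\delta,\ n/\sqrt\delta\,\}$$
up to a factor $n^{o(1)}$, for every $\delta$ between $n^{-2}$ and a small constant. With unsorted lists, the first term disappears. So AGP is optimal for unsorted lists when $\delta\ge 1/n$, but it can be improved polynomially on its own data structure. The two exponents begin a hierarchy: if lists may be sorted using $r$ rounds of color refinement, the optimal exponent of $n$ at constant $\delta$ is exactly $1/(r+2)$. No assumption is made on the degrees.

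## 1 Introduction

Many node proximities are weighted sums over walks. Wang et al. [15] write them in the common form $\boldsymbol\pi=\sum_k w_k(\mathbf D^{-a}\mathbf A\mathbf D^{-b})^k\mathbf x$, where $\mathbf A$ and $\mathbf D$ are the adjacency and degree matrices, and approximate all of them with one algorithm, AGP. All but one of their examples have $a+b=1$ and are rescaled random walks. The exception is the Katz index [9], where $a=b=0$.

**Katz propagation.** Let $G$ be a simple undirected graph with $n$ nodes and $m\ge1$ edges. The Katz vector of a source $s$ is
$$\boldsymbol\pi=\sum_{k\ge0}\beta^k\mathbf A^k\mathbf e_s. \tag{1}$$
The input $\beta>0$ satisfies $\beta\|\mathbf A\|_2\le\alpha$ for a fixed constant $\alpha\in(0,1)$. The experiments of [15] take $\alpha=0.85$. We use the guarantee of that paper.

**Definition 1.1.** An algorithm solves *Katz propagation with threshold $\delta$* if, for each node $v$ with $\boldsymbol\pi(v)>\delta$, its output satisfies $|\hat{\boldsymbol\pi}(v)-\boldsymbol\pi(v)|\le\boldsymbol\pi(v)/10$ with probability at least $0.99$. Entries that are not written are zero.

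**Motivations.** The cost of AGP on (1) is $\tilde O(\|\boldsymbol\pi\|_1/\delta)$, and $\|\boldsymbol\pi\|_1$ can be of order $\sqrt n$. In [15], near-optimality is argued by comparing this cost with the number of entries that might exceed $\delta$. For Katz, however, $\|\boldsymbol\pi\|_2\le1/(1-\alpha)$. At constant $\delta$ only $O(1)$ entries matter, so output size does not explain the factor $\sqrt n$.

AGP also leaves a resource unused. It sorts each list so that it can sample a neighbor $v$ with probability proportional to $d_v^{-a}$. When $a=0$, the order is irrelevant to it. This suggests a question:

> *Does sorting neighbors by degree speed up a propagation whose weights do not involve degrees, and if so, by how much?*

**Table 1: Worst-case complexity of Katz propagation.** The bold entry is tight up to $n^{o(1)}$, and the others up to logarithmic factors. Here $\delta_0>0$ is a constant.

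| Threshold | Unsorted lists | Degree-sorted lists |
|---|---|---|
| $n^{-1/6}\le\delta\le\delta_0$ | $\sqrt n/\delta$ | $\boldsymbol{n^{1/3}/\delta^2}$ |
| $n^{-1}\le\delta\le n^{-1/6}$ | $\sqrt n/\delta$ | $\sqrt n/\delta$ |
| $n^{-2}\le\delta\le n^{-1}$ | $n/\sqrt\delta$ | $n/\sqrt\delta$ |

**Contributions.** Table 1 answers the question. Our main algorithm runs in $n^{1/3+o(1)}/\delta^2$ time on degree-sorted lists. To our knowledge, it is the first polynomial improvement over $\sqrt n$ for general graphs. We also prove all the lower bounds in the table.

We then allow $r$ linear-time passes of sorting and show that the exponent at constant $\delta$ becomes exactly $1/(r+2)$. Every further pass gives a polynomial speedup, and no fixed number of passes removes the dependence on $n$. The algorithm also handles signed signals and other weight sequences.

## 2 Preliminary and Related Work

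Logarithms are binary, $n$ is sufficiently large, and constants may depend on $\alpha$ and $r$. A power of two may have a negative exponent.

**Table 2: Notation.**

| Notation | Description |
|---|---|
| $N_u,\ d_u$ | neighbors and degree of $u$ |
| $\lambda$ | a known number with $\lVert\mathbf A\rVert_2\le\lambda\le n$; for Katz, $\min\{n,\alpha/\beta\}$ |
| $\langle t\rangle$ | the least power of two that is at least $t$ |
| $\mathcal W_k$ | the walks of length $k$; $\mathcal W_1$ is the set of directed edges |
| $\mathrm{out}_H(u),\ \mathrm{in}_H(v)$ | numbers of walks of $H\subseteq\mathcal W_k$ starting at $u$, ending at $v$ |

We use two consequences of the spectral bound. For every node $u$ and node set $U$,
$$d_u=\|\mathbf A\mathbf e_u\|_2^2\le\lambda^2,\qquad \#\{\text{walks of length $k$ from }U\}=\mathbf 1^\top\mathbf A^k\mathbf 1_U\le\lambda^k\sqrt{|U|\,n}. \tag{2}$$

**Access model.** Color refinement starts from a constant color $\chi_0$. The color $\chi_{i+1}(u)$ consists of $\chi_i(u)$ and the multiset of colors $\chi_i(v)$, $v\in N_u$. Thus $\chi_1$ is the degree.

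A *depth-$r$ index* gives each $v\in N_u$ a key that is a fixed function of $(\chi_r(u),\chi_r(v))$. It sorts $N_u$ by key, with ties in arbitrary order. Depth 0 means unsorted lists, and the lists of AGP have depth 1. In unit time, an algorithm can read $d_u$, or the $i$-th entry of $N_u$ and its key. Our lower bounds also allow adjacency tests and access to arbitrary nodes.

**Random-walk proximities.** Degree-sorted lists were used for single-target PageRank in [16]. Zhao et al. [18] remove logarithmic factors from AGP under the assumption $a+b\ge1$. Bertram et al. [5] and Bertram and Jensen [4] give tight bounds for Personalized PageRank with and without sorted lists. There, the single-source complexity is $\tilde\Theta(\min\{m,1/\delta\})$ in both cases. Yang et al. [17] settle $\ell_p$ estimation for stochastic propagation matrices. None of these results covers (1).

**Katz and linear systems.** Ahmadinejad et al. [1] compute Katz centrality in nearly linear time. The sublinear solvers of [3, 10] require diagonal dominance, which for (1) means $\beta\le1/d_{\max}$. We allow $\beta$ of order $1/\sqrt{d_{\max}}$ whenever the spectrum permits it. General random-walk estimators, such as the one in [12], pay a factor $(\beta d_{\max})^{2k}$ for the $k$-th term.

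**Related techniques.** Controlling an importance sampler by a pair of forward and backward chains is a form of the Schur test, used for this purpose by Stahlke [14]. Partitioning a relation into nearly regular parts is studied in [2]. The closest local procedure we know is in the edge-orientation work of Mitrović, Rubinfeld and Singhal [11], which estimates degrees inside one degree class. Their lower bound, like ours, hides a star. Decoy trees are used to hide Perron vectors in [7, 8]. Our lower bounds also use degree-preserving switches, as in [4, 5, 6], and the block-sensitivity argument of [13].

## 3 Basic Propagation

We first record what existing methods give. Specialized to (1), Theorem 4.3 of [15] says that AGP meets Definition 1.1 in expected time
$$\tilde O\Big(1+\frac1\delta\sum_{k\ge1}\|\beta^k\mathbf A^k\mathbf e_s\|_1\Big).$$
It needs no sorting here, because all neighbors of a node are sampled with the same probability.

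By (2),
$$\|\beta^k\mathbf A^k\mathbf e_s\|_1\le\sqrt n\,\alpha^{k-1}\beta\sqrt{d_s}\le\alpha^{k-1}\min\{\sqrt n,\beta n\}.$$
Power iteration takes $\tilde O(m+n)=\tilde O(n/\beta)$ time, since $2m\le n\|\mathbf A\|_2$. As $\min\{\beta n/\delta,\,n/\beta\}\le n/\sqrt\delta$, choosing between the two methods gives the following baseline.

**Proposition 3.1.** With unsorted lists, Katz propagation takes expected time $\tilde O(\min\{\sqrt n/\delta,\ n/\sqrt\delta\})$.

## 4 Balanced Propagation

**A failed attempt: reweighted random walks.** Since $\|\boldsymbol\pi\|_2=O(1)$, one may hope that $1/\delta^2$ reweighted random walks suffice. But suppose that $s$ has $\Delta$ neighbors, all adjacent to one more node $v$, and that each of them also has $\Delta$ private decoy neighbors. Then $\|\mathbf A\|_2=\Theta(\sqrt\Delta)$, and $\boldsymbol\pi(v)$ can be a constant. A two-step walk reaches $v$ with probability only about $1/\Delta$.

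Sorting exposes $v$ unless the decoys also have degree about $\Delta$. Under the spectral bound, this takes about $\Delta^3$ nodes, which suggests the exponent $1/3$. However, an algorithm that pays $n^{1/3}$ to get past one layer of decoys may pay that factor again at every step. We need these costs to add rather than multiply.

**Pieces.** We partition the walks into sets that can be sampled from either end.

**Definition 4.1.** A *piece* is a set $H\subseteq\mathcal W_k$ with two *bounds* $f,g$, both powers of two, and two samplers, such that:

- $\mathrm{out}_H(u)\le f$ and $\mathrm{in}_H(v)\le g$ for all $u,v$.
- The forward sampler at $u$ returns each walk of $H$ starting at $u$ with probability in $[(1-\eta)/f,\,1/f]$, and otherwise fails.
- The backward sampler at $v$ does the same for walks ending at $v$, with $g$ in place of $f$.

We call $\eta$ the *defect*, the worst-case time of a sampler call the *cost*, and $fg/\lambda^{2k}$ the *excess*.

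The excess will bound the variance of our estimator. Set
$$J=\lceil\sqrt{\log n}\,\rceil,\qquad \Gamma=\langle(\log n)^{5J}\rangle=n^{o(1)}.$$
A *balanced partition* of $\mathcal W_k$ consists of at most $\Gamma^2$ pieces, each of excess at most $\Gamma$. Pieces may be empty, and they are never listed explicitly.

**The index.** The only *class* of level 0 is $\mathcal W_1$. The classes of level $i+1$ are obtained by dividing the edges $(u,v)$ of each level-$i$ class $H$ according to
$$\big(\langle\mathrm{out}_H(u)\rangle,\ \langle\mathrm{in}_H(v)\rangle\big).$$
This pair is the *signature* of the new class. A class is named by its own signature and those of its ancestors.

By induction, the level-$r$ class of $(u,v)$ is determined by $\chi_r(u)$ and $\chi_r(v)$. We use its name as the key. The resulting depth-$r$ index is built by $r$ passes of radix sort, each taking $O(m+n)$ time. For $r=1$, the degree-sorted lists of AGP already serve.

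**The algorithm.** We approximate the more general vector $\sum_{k=0}^Lw_k\mathbf A^k\mathbf x$ with $\|\mathbf x\|_2=1$. We assume that we can read entries of $\mathbf x$ and draw $u$ with probability $\mathbf x(u)^2$ in unit time. For $\mathbf x=\mathbf e_s$ this is trivial.

> **Algorithm 1: Balanced Propagation**
>
> **Input:** indexed graph, $\lambda$, signal $\mathbf x$, weights $w_0,\dots,w_L$, error $\varepsilon$.
>
> 1. Set up balanced partitions of $\mathcal W_0,\dots,\mathcal W_L$ by Lemma 4.4.
> 2. Set $R\leftarrow\lceil16(L+1)\Gamma^3/\varepsilon^2\rceil$ and $\hat{\boldsymbol\pi}\leftarrow\mathbf 0$.
> 3. For each $k$ and each piece of $\mathcal W_k$, with bounds $(f,g)$, repeat $R$ times:
>    - Draw $u$ with probability $\mathbf x(u)^2$ and call the forward sampler at $u$.
>    - If it returns a walk ending at $v$, add $w_kf/(R\,\mathbf x(u))$ to $\hat{\boldsymbol\pi}(v)$.
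> 4. Return the entrywise median of $O(\log n)$ runs of lines 2–3.

**Analysis.** Three lemmas supply line 1. We explain their roles here and prove them in Appendix A. The first determines the exponent.

**Lemma 4.2.** Let $H$ be a class of level $i\ge1$ with signature $(f,g)$. For all nodes $u,v$,
$$f\cdot\mathrm{in}_H(v)\le4\lambda^2n^{1/(i+1)},\qquad g\cdot\mathrm{out}_H(u)\le4\lambda^2n^{1/(i+1)}.$$

A depth-$r$ index lets us sample classes of level $r+1$, which gives $1/(r+2)$. The second lemma trades excess for cost at a linear rate.

**Lemma 4.3.** Consider a piece of excess $e\le n$, cost $c$ and defect $\eta\le1/200$. With probability $1-n^{-2+o(1)}$, it can be partitioned into at most $\Gamma$ pieces, each with excess at most $\Gamma$, cost at most $\Gamma c\max\{1,e\}$, and defect at most $\eta+n^{-2}$.

We split repeatedly by estimated degrees. Lowering a bound by some factor raises the cost by about that factor, so the costs telescope. A nonempty piece that stayed unbalanced for $2J$ rounds would generate more walks than (2) allows.

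**Lemma 4.4.** Fix $r\ge1$ and let $L=O(\log n)$. Given the depth-$r$ index, with probability $1-n^{-2+o(1)}$ every $\mathcal W_k$ with $k\le L$ has a balanced partition of defect at most $3k/n^2$ and cost $n^{1/(r+2)}\Gamma^{O(\log\log n)}$. The samplers are set up in $n^{o(1)}$ time.

Only single edges incur a polynomial factor. Concatenating two balanced partitions creates an excess of just $\Gamma^{O(1)}$, which we remove before concatenating again.

**Theorem 4.5.** Fix $r\ge1$. Let $L=O(\log n)$, $|w_k|\le\lambda^{-k}$ and $1/n\le\varepsilon\le1$. Given the depth-$r$ index, Algorithm 1 runs in time
$$n^{1/(r+2)}\,\varepsilon^{-2}\cdot2^{O(\sqrt{\log n}\,(\log\log n)^2)}.$$
With probability at least $1-1/n$, its output satisfies $\|\hat{\boldsymbol\pi}-\sum_{k\le L}w_k\mathbf A^k\mathbf x\|_\infty\le\varepsilon$. Consequently, Katz propagation takes $n^{1/(r+2)+o(1)}/\delta^2$ time.

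## 5 Lower Bounds

A *switch* replaces two edges $uy,\,vz$ by $uv,\,yz$, and so preserves all degrees. A *block* is a sequence of $K$ switches that share the *target* $v$ and otherwise use distinct nodes. Here $K$ is a power of two.

**Lemma 5.1.** Let $G_0$ be an input with $Q$ blocks. Suppose that the following hold for some $\theta>0$ and constants $c_1,c_2>0$.

1. Applying any prefix of any one block gives a valid input with the same $s$ and $\beta$.
2. The answer to each query is affected by at most one block.
3. After the first $\kappa$ switches of a block, its target satisfies $c_1\theta\,\kappa/K\le\boldsymbol\pi(v)\le c_2\theta\sqrt{\kappa/K}$.

Then there are constants $K_0,c_0>0$ such that, if $K\ge K_0$ and $\delta\le c_0\theta$, Katz propagation requires $0.98\,Q$ queries in expectation.

To apply the lemma, we make the target and the decoy $y$ that it replaces receive the same key. The number of nodes needed for this disguise determines the bound.

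**Theorem 5.2.** For every fixed $r\ge0$, there is a constant $\delta_0>0$ such that Katz propagation with $\delta\le\delta_0$ requires $\Omega(n^{1/(r+2)})$ expected queries under every depth-$r$ index.

**Theorem 5.3.** There is a constant $\delta_0>0$ such that, for $n^{-2}\le\delta\le\delta_0$, Katz propagation requires

- $\Omega(\min\{n^{1/3}/\delta^2,\ \sqrt n/\delta,\ n/\sqrt\delta\})$ expected queries with degree-sorted lists;
- $\Omega(\min\{\sqrt n/\delta,\ n/\sqrt\delta\})$ expected queries with unsorted lists.

Together with Proposition 3.1 and Theorem 4.5, these results establish Table 1 and the hierarchy.

## 6 Conclusion

The degree order maintained by AGP lowers the exponent of Katz propagation from $1/2$ to $1/3$ at constant $\delta$, and its advantage ends at $\delta=n^{-1/6}$. Deeper indices give the exponents $1/4,1/5,\dots$.

These results are asymptotic. The subpolynomial factor in Theorem 4.5 is large, and we make no claim about practical speed. The lower bounds do not cover indices that store global information, such as a Perron vector. The exact dependence on $\delta$ for $r\ge2$ remains open, as does the complexity for $0<a+b<1$.

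## A Proofs

### A.1 Two sampling operations

Let $S=\lceil144\ln n\rceil$. Throughout this subsection, $H$ is a piece with bounds $(f,g)$, cost $c$ and defect $\eta\le1/100$. Both lemmas also hold with the two ends exchanged.

**Lemma A.1 (boosting).** Let $h\le f$ be a power of two, and suppose that $\mathrm{out}_H(u)\le h/2$. In time $O(cSf/h)$, we can return each walk of $H$ starting at $u$ with probability in $[(1-\eta-n^{-3})/h,\,1/h]$, and otherwise fail.

*Proof.* Call the forward sampler $Sf/h$ times. Choose $i$ uniformly from $\{1,\dots,S\}$, and return the $i$-th successful result if it exists.

Let $p_\omega$ be the probability that one call produces the walk $\omega$. The probability that call $j$ produces $\omega$ and is selected is
$$\frac{p_\omega}{S}\Pr[\text{fewer than $S$ earlier calls succeed}].$$
The expected total number of successes is at most $S/2$. By a Chernoff bound, the last probability is at least $1-e^{-S/6}\ge1-n^{-3}$. Summing over $j$ proves the claim. ∎

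**Lemma A.2 (splitting).** Let $f_*<f$ be a power of two, called the *floor*. There is a random labeling $\ell(u)\in\{f_*,2f_*,\dots,f\}$ such that, with probability at least $1-n^{-2}\log(f/f_*)$:

1. If $\ell(u)>f_*$, then $\mathrm{out}_H(u)\ge\ell(u)/16$.
2. For each $h$, the walks of $H$ whose start has label $h$ form a piece with bounds $(h,g)$, defect at most $\eta+n^{-3}$ and cost $O(cSf/h)$.

*Proof.* For each power of two $h\in(f_*,f]$, the *test* $(u,h)$ calls the forward sampler at $u$ exactly $Sf/h$ times. It passes if at least $S/8$ calls succeed.

Put $d=\mathrm{out}_H(u)$. The expected number of successes lies between $0.99\,Sd/h$ and $Sd/h$. By Chernoff bounds, except with probability $e^{-S/48}\le n^{-3}$, the test passes if $d\ge h/4$ and fails if $d<h/16$. By a union bound, assume that this holds for all tests.

Let $\ell(u)$ be the largest $h$ whose test passes, or $f_*$ if none passes. This gives item 1. If $\ell(u)=h<f$, then the test $(u,2h)$ failed, so $d<h/2$.

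To decide whether $\ell(u)=h$, we need only the tests $(u,h')$ with $h'\ge h$. Their total cost is $O(cSf/h)$. The new forward sampler checks the label of $u$ and fails if it differs from $h$. Otherwise it applies Lemma A.1, or the old sampler if $h=f$. The new backward sampler calls the old one and keeps the walk only if its start has label $h$. ∎

**Consistency of labels.** Each test has its own random bits. It is run when first needed, and its outcome is cached in a search tree. The $O(\log n)$ lookup time is absorbed in the costs above.

A test depends only on its own bits and on tests belonging to earlier splits. For the analysis, we may therefore reveal all outcomes in the order of the splits. Conditioned on the outcomes that define a piece, calls to its samplers are independent. All time bounds hold whatever the outcomes are.

### A.2 Proof of Lemma 4.2

By symmetry, it suffices to prove the first inequality. Assume that $t=\mathrm{in}_H(v)\ge1$, and note that $t\le g$. Let $H=H_i\subseteq H_{i-1}\subseteq\dots\subseteq H_0$ be the chain of ancestors. Degrees cannot increase on passing to a subclass, so the signature of $H_j$ is at least $(f,g)$ in both coordinates for $1\le j\le i$. Hence every $(u',v')\in H_j$ satisfies
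$$\mathrm{out}_{H_{j-1}}(u')\ge f/2,\qquad \mathrm{in}_{H_{j-1}}(v')\ge t/2.$$

Let $U$ consist of the $t$ nodes $u$ with $(u,v)\in H$. From a node of $U$, follow an edge of $H_{i-1}$ forward, then an edge of $H_{i-2}$ backward, and so on down to $H_0$. Counting these walks and applying (2) gives
$$t\,(f/2)^{\lceil i/2\rceil}(t/2)^{\lfloor i/2\rfloor}\le\lambda^i\sqrt{tn}.$$
Put $\gamma=ft/(4\lambda^2)$. After squaring, this reads $t\gamma^i\le n$ for even $i$, and $f\gamma^i\le n$ for odd $i$.

By (2), $f\le2\lambda^2$ and $t\le\lambda^2$, so $\gamma\le\min\{t,f\}$. In both cases $\gamma^{i+1}\le n$. ∎

### A.3 Proof of Lemma 4.3

Let the given piece be $H_0\subseteq\mathcal W_k$, and set $\tau=\langle2^{J+8}\lambda^{2k}\rangle$. Call a piece *open* if its bounds satisfy $fg>\tau$. We perform $2J$ rounds of Lemma A.2:

- In odd rounds, split each open piece at its start, with floor $\tau/g$.
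- In even rounds, split each open piece at its end, with floor $\tau/f$.

A child whose label equals the floor has $fg=\tau$ and is not split again.

**Termination.** We claim that every piece still open after round $2J$ is empty. Otherwise, take a nonempty one, with ancestors $H_{2J}\subseteq\dots\subseteq H_0$. Let $h_i$ be the label defining $H_i$. Each $h_i$ exceeds its floor. The bounds of $H_{2j}$ are $(h_{2j-1},h_{2j})$, so $h_{2j-1}h_{2j}>\tau$.

Let $v$ be the end of a walk in $H_{2J}$. By Lemma A.2, at least $h_{2J}/16$ walks of $H_{2J-1}$ end at $v$. The start of each of them is the start of at least $h_{2J-1}/16$ walks of $H_{2J-2}$. Continue down to $H_0$, traversing walks alternately backward and forward. This produces at least
$$\prod_{i=1}^{2J}\frac{h_i}{16}>\Big(\frac{\tau}{256}\Big)^J\ge2^{J^2}\lambda^{2kJ}\ge n\lambda^{2kJ}$$
distinct walks of length $2kJ$ from $v$, contradicting (2). We may therefore discard all pieces that remain open.

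**Parameters.** Since $e\le n$, each split has at most $1+\log n$ children. So at most $(1+\log n)^{2J}\le\Gamma$ pieces remain. Each has excess at most $\tau/\lambda^{2k}\le2^{J+9}\le\Gamma$.

Along a chain of splits, each step multiplies the cost by $O(\log n)$ times the factor by which $fg$ decreases. No split takes $fg$ below $\tau$, so these factors multiply to at most $\max\{1,e\}$. The final cost is at most
$$(O(\log n))^{2J}\,c\max\{1,e\}\le\Gamma c\max\{1,e\}.$$
The defect grows by at most $2Jn^{-3}\le n^{-2}$. A union bound over the $n^{o(1)}$ splits gives the stated probability. ∎

### A.4 Proof of Lemma 4.4

The set $\mathcal W_0$ is a single piece with bounds $(1,1)$. Put $B=n^{1/(r+2)}$.

**Single edges.** There are $(O(\log n))^{2r+2}\le\Gamma$ possible names of level-$(r+1)$ classes. Let $H$ be such a class, with signature $(f,g)$ and parent $H'$.

The edges of $H'$ leaving $u$ form a segment of $N_u$, which we locate by binary search. Reversing all edges of a class gives a class, so the edges of $H'$ entering a node can be located in the same way. To sample forward at $u$:

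1. Check that the segment is nonempty and that its length rounds up to $f$.
2. Choose a uniform position in $\{1,\dots,f\}$, and fail if it lies beyond the segment.
3. Keep the edge $(u,v)$ at that position if $\langle\mathrm{in}_{H'}(v)\rangle=g$.

Backward sampling is symmetric. Thus $H$ is a piece with bounds $(f,g)$, defect 0 and cost $O(\log n)$.

Let $e=fg/\lambda^2$. If $H$ contains an edge $(u,v)$, then $\mathrm{in}_{H'}(v)\ge g/2$, and the first coordinate of the signature of $H'$ is at least $f$. Lemma 4.2 applied to $H'$ gives
$$e\le8n^{1/(r+1)}\le8B^2.$$
Classes violating this inequality are empty, and we discard them. Lemma 4.2 applied to $H$ gives, at every node,
$$\mathrm{out}_H\le4Bf/e,\qquad\mathrm{in}_H\le4Bg/e. \tag{3}$$

Let $\rho$ be the largest power of two not exceeding $\max\{1,e/(8B)\}$. Then $\rho\le B$ and $e/\rho\le16B$. If $\rho>1$, then (3) allows us to apply Lemma A.1 to both samplers and lower the bounds to $(f/\rho,\,g/\rho)$.

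The two samplers are boosted separately. So the cost becomes $O(\rho\log^2n)$, while the excess falls to $e/\rho^2$. Lemma 4.3 now produces pieces of cost
$$O\big(\Gamma\log^2n\cdot\max\{\rho,\,e/\rho\}\big)=O(\Gamma B\log^2n).$$
Over all classes, these pieces form a balanced partition of $\mathcal W_1$ with defect $\eta_1\le2/n^2$.

**Longer walks.** For $k\ge2$, let $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$. Take a piece of $\mathcal W_{k_1}$ and a piece of $\mathcal W_{k_2}$. The concatenations of their walks form a piece whose bounds are the products of their bounds. We sample it by calling the two samplers in succession. Costs add, and the defect is at most the sum of the defects.

This partitions $\mathcal W_k$ into at most $\Gamma^4$ pieces of excess at most $\Gamma^2$. Discard the pieces with a bound below 1, which are empty, and group the others by their bounds $(f,g)$. Since $f,g\ge1$ and $fg\le n^{2L+1}$, there are $O(L^2\log^2n)\le\Gamma$ groups.

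The union of a group is a piece with bounds $(\Gamma^4f,\Gamma^4g)$. To sample it, choose a uniform index in $\{1,\dots,\Gamma^4\}$ and call that member of the group if it exists. The union has excess at most $\Gamma^{10}\le n$. Applying Lemma 4.3 to each union gives a balanced partition, whose cost and defect satisfy
$$C_k=O\big(\Gamma^{11}(C_{k_1}+C_{k_2})\big),\qquad\eta_k\le\eta_{k_1}+\eta_{k_2}+n^{-2}.$$
The recursion has depth $O(\log\log n)$. Hence $C_k\le B\,\Gamma^{O(\log\log n)}$ and $\eta_k\le(3k-1)/n^2$.

The construction creates $n^{o(1)}$ pieces in total, so a union bound gives the stated probability. Their names, their bounds and the calls between their samplers depend only on $n,\lambda,r,L$. Setting them up takes $n^{o(1)}$ time and no graph queries. ∎

### A.5 Proof of Theorem 4.5

Fix test outcomes for which Lemma 4.4 holds, and fix a node $v$. Consider one draw in line 3 for a piece $H\subseteq\mathcal W_k$. Let $X$ be $R$ times its contribution to $\hat{\boldsymbol\pi}(v)$.

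A walk of $H$ from $u$ to $v$ contributes $w_k\mathbf x(u)$ to $\mathrm E[X]$, up to a factor in $[1-\eta_k,1]$. The pieces partition $\mathcal W_k$, so the bias of one run is at most
$$\sum_{k\le L}\eta_k|w_k|\,(\mathbf A^k|\mathbf x|)(v)\le\sum_{k\le L}\eta_k\le\frac{3L^2}{n^2}\le\frac\varepsilon2.$$

At most $g$ walks of $H$ end at $v$. One that starts at a node $u$ with $\mathbf x(u)\ne0$ contributes at most
$$\frac{\mathbf x(u)^2}{f}\cdot\frac{w_k^2f^2}{\mathbf x(u)^2}=w_k^2f$$
to the second moment, and the others contribute nothing. Hence $\mathrm E[X^2]\le w_k^2fg\le\Gamma$.

The draws are independent, so one run has variance at most $(L+1)\Gamma^3/R\le\varepsilon^2/16$. By Chebyshev's inequality, its error exceeds $\varepsilon$ with probability at most $1/4$. The median reduces this probability to $1/(2n^2)$. A union bound over all nodes and the failure of Lemma 4.4 proves the error guarantee. There are $O(L\Gamma^2R\log n)$ sampler calls, which gives the running time.

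For Katz, take $\mathbf x=\mathbf e_s$, $w_k=\beta^k$ and $\varepsilon=\delta/20$. The terms beyond $L$ have total $\ell_2$ norm at most $\alpha^{L+1}/(1-\alpha)$, which is at most $\delta/20$ for some $L=O(\log(2/\delta))$. If $\delta<20/n$, power iteration already meets the claimed bound. ∎

### A.6 Proof of Lemma 5.1

Set $K_0=\langle(2c_2/c_1)^2\rangle$ and $c_0=c_1/(2K_0)$. Fix a block. Let $p$ and $p'$ be the scores of its target after $K/K_0$ and $K$ switches. Condition 3 gives $\delta<p\le p'/2$. No single estimate is correct for both graphs.

Run the algorithm with the same random bits on these two graphs and on $G_0$. If the run on $G_0$ makes no query affected by the block, then all three runs coincide, and one of the first two is wrong. This has probability at most $0.02$.

Thus the run on $G_0$ queries each block with probability at least $0.98$. By condition 2, it makes at least $0.98\,Q$ queries in expectation. ∎

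**A bound for condition 3.** In each construction below, the targets lie outside the component of $s$ in $G_0$, and isolated nodes bring the size to $n$. Let $\mathbf A_0,\boldsymbol\pi_0$ refer to $G_0$, and let $\mathbf A,\boldsymbol\pi$ refer to the graph after $\kappa$ switches. Let $\mathbf F$ be the adjacency matrix of the added edges. Entrywise,
$$\boldsymbol\pi-\boldsymbol\pi_0=\beta(\mathbf I-\beta\mathbf A)^{-1}(\mathbf A-\mathbf A_0)\boldsymbol\pi_0\le\beta(\mathbf I-\beta\mathbf A)^{-1}\mathbf F\boldsymbol\pi_0.$$
The added edges form a star and a disjoint matching, so $\|\mathbf F\|_2=\sqrt\kappa$. Since $\boldsymbol\pi_0(v)=0$,
$$\boldsymbol\pi(v)\le\frac{\beta\|\mathbf F\boldsymbol\pi_0\|_2}{1-\alpha}\le\frac{\beta\sqrt\kappa}{(1-\alpha)^2}. \tag{4}$$

### A.7 Proof of Theorem 5.2

Let $\Delta$ be a power of two. The graph $G_0$ is a forest in which every internal node has degree $\Delta$.

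- One tree has root $s$ and all leaves at depth $r+2$. The children of $s$ are $u_1,\dots,u_\Delta$, and the children of $u_i$ are $y_{i,1},\dots,y_{i,\Delta-1}$.
- For $1\le j<\Delta$, another tree has root $v_j$ and all leaves at depth $r+1$. The children of $v_j$ are $z_{1,j},\dots,z_{\Delta,j}$.

There are $O(\Delta^{r+2})$ nodes, so we can take $\Delta=\Theta(n^{1/(r+2)})$. Block $j$ switches the edges $u_iy_{i,j}$ and $v_jz_{i,j}$ for $i=1,\dots,\Delta$.

Every node within distance $r-1$ of an endpoint of these edges has degree $\Delta$. So all the endpoints have the same color $\chi_r$. By induction on the refinement round, the switches change none of $\chi_0,\dots,\chi_r$ at any node. Each new neighbor can therefore take the list position of the neighbor it replaces. Different blocks affect different positions and different node pairs, which gives condition 2.

A forest of maximum degree $\Delta$ has norm at most $2\sqrt\Delta$, and $\|\mathbf F\|_2\le\sqrt\Delta$. So $\beta=\alpha/(3\sqrt\Delta)$ satisfies condition 1. Walks of length two give $\boldsymbol\pi(v_j)\ge\kappa\beta^2$. With (4), this gives condition 3 for $K=\Delta$ and $\theta=1$. Lemma 5.1 applies with $Q=\Delta-1$. ∎

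### A.8 Proof of Theorem 5.3

A lower bound for one threshold holds for all smaller thresholds. We may therefore ignore constant-factor gaps between the ranges below.

**Large thresholds.** Let $K$ be a power of four, and let $\Delta\ge K$ be a power of two. The graph $G_0$ has five layers of edges.

1. The source $s$ is joined to a set $X$ of $\Delta$ nodes.
2. Both $X$ and a set $\{u_1,\dots,u_K\}$ are divided into $\sqrt K$ equal parts. Corresponding parts are joined completely.
3. Each $u_i$ is joined to $\Delta$ private decoys $y_{i,1},\dots,y_{i,\Delta}$.
4. The decoys are divided into $K^2$ groups of size $\Delta/K$. Each group is joined completely to its own $K-1$ new nodes.
5. For $1\le j\le\Delta$, a separate star has center $v_j$ and leaves $z_{1,j},\dots,z_{K,j}$.

There are $O(K\Delta+K^3)$ nodes. Block $j$ switches $u_iy_{i,j}$ and $v_jz_{i,j}$ for $i=1,\dots,K$.

Decoys and targets all have degree $K$, so $v_j$ can take the position of $y_{i,j}$ in the list of $u_i$. The lists of $v_j$, $y_{i,j}$ and $z_{i,j}$ are re-sorted, and no other block touches them. All other lists are unchanged, and different blocks change different node pairs. This gives condition 2.

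Each layer is a disjoint union of complete bipartite graphs with at most $\Delta$ edges each, so it has norm at most $\sqrt\Delta$. The same bound holds for $\mathbf F$. Hence $\beta=\alpha/(6\sqrt\Delta)$ satisfies condition 1.

Each $u_i$ has $\Delta/\sqrt K$ neighbors in $X$, so walks of length three give
$$\boldsymbol\pi(v_j)\ge\beta^3\kappa\Delta/\sqrt K.$$
With (4), this gives condition 3 for $\theta=\sqrt{K/\Delta}$. Choose
$$K=\Theta(\min\{n^{1/3},\,\delta\sqrt n\})$$
with a small enough constant, and let $\Delta=\Theta(K/\delta^2)$ be the largest power of two with $\delta\le c_0\theta$. For $C/\sqrt n\le\delta\le c_0$, with $C$ a large constant, we have $K_0\le K\le\Delta$ and at most $n$ nodes. Lemma 5.1 applies with
$$Q=\Delta=\Theta(\min\{n^{1/3}/\delta^2,\ \sqrt n/\delta\}).$$

For unsorted lists, omit layer 4. The graph then has $O(K\Delta)$ nodes, so we can take $K=\Theta(\delta\sqrt n)$ and obtain $Q=\Theta(\sqrt n/\delta)$.

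**Small thresholds.** Let $N=\Theta(n)$ be a power of four with $2N+2\le n$. Let $d,K$ be powers of two with $\sqrt N\le d\le N/2$ and $K\le d$. Arrange $N$ nodes into disjoint complete bipartite graphs with $d$ nodes per side, and join all $N$ nodes to $s$. The graph $G_0$ consists of this graph and a disjoint copy of it.

Take one of the bipartite graphs, with sides $\{u_q\}$ and $\{y_q\}$, and its copy, with sides $\{v_p\}$ and $\{z_q\}$. All indices lie in $\mathbb Z_d$. For each $(p,q)$, define the switch
$$u_qy_{p+q},\ v_pz_q\quad\longrightarrow\quad u_qv_p,\ y_{p+q}z_q.$$
Divide $\mathbb Z_d$ into intervals of length $K$. A block fixes the bipartite graph and $p$, and lets $q$ range over one interval. There are $Q=Nd/(2K)$ blocks.

Each of the four node pairs in a switch determines $(p,q)$, so no pair is used twice. All nodes involved have degree $d+1$, so list entries can be replaced in place. This gives condition 2. Every resulting graph has norm at most $d+\sqrt N\le2d$, so $\beta=\alpha/(2d)$ satisfies condition 1.

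By symmetry, $\boldsymbol\pi_0$ is constant on the $N$ neighbors of $s$. Since $\|\boldsymbol\pi_0-\mathbf e_s\|_2\le\beta\sqrt N/(1-\alpha)$, this constant is at most $\beta/(1-\alpha)$. Hence $\|\mathbf F\boldsymbol\pi_0\|_2\le\|\mathbf F\boldsymbol\pi_0\|_1\le2\kappa\beta/(1-\alpha)$. Walks of length two and the first inequality of (4) give
$$\kappa\beta^2\le\boldsymbol\pi(v_p)\le\frac{2\kappa\beta^2}{(1-\alpha)^2}.$$
This implies condition 3 with $\theta=K/d^2$. For a small constant $c>0$, we choose the parameters so that $K\ge K_0$ and $\delta\le c_0\theta$:

- For $1/n\le\delta\le c/\sqrt n$, take $d=\sqrt N$ and $K=\Theta(\delta n)$. Then $Q=\Theta(\sqrt n/\delta)$.
- For $n^{-2}\le\delta\le c/n$, take $K=K_0$ and $d=\Theta(\delta^{-1/2})$. Then $Q=\Theta(n/\sqrt\delta)$.

Lemma 5.1 gives both bounds for sorted lists, and hence also for unsorted lists. ∎
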